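# Higher-order bug detection without computable counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

When symbolic execution refutes a higher-order contract, it can supply a pure test that reproduces the failure. We ask whether every behavioral bug finder can be equipped to do the same. Our language is call-by-name PCF with blame. A *bug class* is a recursively enumerable set of programs that is closed under making a program observationally more defined. A *counterexample* is a finite set of test outcomes that only members of the class exhibit.

Every member of a bug class has a counterexample, and at types of order at most three one can be computed. We prove that this fails at a type of order four and at every type of higher order. There we construct a bug class that is decidable on loop-free programs, yet every counterexample generator for it solves the halting problem. Reading source text is therefore strictly stronger than pure black-box testing for recognizing behavioral bugs, even if the tester is given a bound on the program's size. The effective form of the Rice–Shapiro theorem thus fails for sequential higher-order programs. A halting oracle restores it at all types, as does allowing tests a control operator.

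## 1 Bug reports and their evidence

A bug report is most useful when it comes with a failing test. The programmer can run the test without trusting the analyzer, and the test applies to any other implementation of the same interface.

Nguyễn, Tobin-Hochstadt, and Van Horn (2015) observe that analyses of higher-order programs rarely give such evidence. For contract violations (Findler and Felleisen 2002), they show how symbolic execution can synthesize a pure client that triggers the blame. They also report that their analysis is insensitive to layers of abstraction and aliasing, and they contrast its view of the code with the black-box view of random testing.

These observations raise a general question. Suppose an analyzer may inspect source text in any way, but its verdict depends only on the program's behavior. Can its reports always be backed by tests?

For partial functions on the natural numbers the answer is yes. By the effective Rice–Shapiro theorem (Myhill and Shepherdson 1955; Rice 1956), every such analyzer is equivalent to running an enumerable family of finite test suites. We show that for pure, sequential programs, order four is the first order at which the answer can be no. All results concern call-by-name PCF with blame, and bugs that persist when a program becomes more defined.

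**Evidence always exists:** Every reported program has a counterexample. It can be computed at order at most three. At every order it can be computed with a halting oracle, or if tests may use a control operator (Theorem 1). This part combines known techniques.

**Evidence cannot always be found:** At one type of order four, and at every type of higher order, there is a bug class whose counterexamples decide the halting problem (Theorem 2). The class has an exact analyzer that terminates on all loop-free programs, and the hard instances are loop-free.

**Size bounds do not help:** Hoyrup and Rojas (2017) show that, for objects presented by enumerations of their observable properties, having a program is worth exactly as much as having the observations and a bound on program size. Our bug class is beyond pure black-box testing even with such a bound.

The proof uses a family of second-order functions that we call *locks*. A program can safely call an unknown member of the family only by presenting a halting computation (§4.1). This also gives a short proof of an undecidability result in the style of Loader (2001), at a single type over the natural numbers.

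## 2 Worked examples

This section describes the ideas informally. The proofs begin in §3.

### 2.1 Convicting a first-order function

Call a function on numbers buggy if it returns a larger result on some input than on a greater input. Suppose an analyzer reports `f`. The two runs

```
f 3 returns 8
f 5 returns 2
```

convict every function that exhibits them, whatever its code.

Such runs can be extracted from any behavioral analyzer. If it reports `f`, it must report some finite restriction of `f`, since otherwise it could recognize nontermination. We search for that restriction and print its graph.

At higher types the finite restriction still exists. The difficulty is to find finitely many tests that force another program to extend it.

### 2.2 Locks and hints

For a machine P, we build finitely many functions Aᵢ, each with a secret bit ρᵢ. A *key* is a function that maps every Aᵢ to ρᵢ. A key exists exactly when P halts. Let Bⱼ be the locks of a second machine Q, and consider this program:

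```
D h y =
  for each i:
    check (h Aᵢ hintᵢ) = ρᵢ
  where hintᵢ j = check that y extends Bⱼ, then return i
```

A test supplies `h` and `y`. It can pass the checks easily by asking for hints, but then `y` must extend one of the Bⱼ.

Let D′ behave like D and afterwards apply a key for Q to `y`, discarding the result. A test that asks for a hint has already guaranteed that this extra call succeeds. To tell D from D′, a test must pass the checks without hints, which requires a key for P.

We put D in the bug class and, if P halts, leave D′ out. Any counterexample for D then reveals whether P halts.

### 2.3 Recognizing the bug from source text

The analyzer must accept D without knowing whether P will halt. It therefore accepts programs whose size and running time are small compared with the time P has been running.

These early verdicts have to remain correct if P later halts. We arrange this by having Q wait for P and then check all the early verdicts. If Q never finished, nobody could use its locks, and that fact itself would make all the early verdicts correct. So Q finishes.

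## 3 A pure language with blame

### 3.1 Syntax and semantics

We use call-by-name PCF (Plotkin 1977). Types are built from nat by →. The order of nat is 0, and the order of σ → σ′ is max(order(σ) + 1, order(σ′)). We write σ³ → σ′ for a curried function of three arguments.

Terms are simply typed λ-terms with numerals, `succ`, `pred`, the conditional `ifz` at nat, and fixed-point operators `fix`. There are three further constants of type nat: the diverging term Ω and the errors blame⁺ and blame⁻. At a function type, Ω abbreviates λx⃗.Ω. Reduction takes place in evaluation contexts

$$\mathcal E ::= [\,] \mid \mathcal E\,M \mid \mathsf{succ}\ \mathcal E \mid \mathsf{pred}\ \mathcal E \mid \mathsf{ifz}\ \mathcal E\ M\ N,$$

and blame discards its evaluation context.

An *outcome* is a numeral or a blame constant. We write E ⇓ o if E reduces to the outcome o, and say that E *returns* if o is a numeral. A term E′ of type nat is *evaluated during* E if E reduces to some 𝓔[E′]. If E returns, then so does E′.

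An open term of type nat either reduces forever, reaches an outcome, or stops at 𝓔[x M⃗], where x is a variable and x M⃗ has type nat. In the last case we call x M⃗ its *head*. Reduction commutes with substitution, so an instance of the term returns only if the same instance of its head returns.

We use `case` expressions with finitely many numeral branches. They diverge on other numerals. A failed check also diverges, and E; E′ abbreviates `ifz` E E′ E′. The *size* of a term is the length of its text. A term is *loop-free* if it contains no `fix`.

For closed terms of the same type, define two preorders:

- M ≲ N if M A⃗ ⇓ o implies N A⃗ ⇓ o, for all closed arguments A⃗ and all outcomes o.
- M ⊑ N if this holds for all numerals o.

Write ≃ for the equivalence induced by ≲. Let M⁽ᵗ⁾ be M with each `fix` replaced by λf.fᵗ Ω. We use three standard facts.

1. **Context lemma** (Milner 1977; Jim and Meyer 1996). If M ≲ N and T M ⇓ o, then T N ⇓ o. The same holds for ⊑ when o is a numeral, as one sees by replacing blame with Ω.
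2. **Unwinding** (Plotkin 1977). We have M⁽ᵗ⁾ ≲ M. If T M ⇓ o, then T M⁽ᵗ⁾ ⇓ o for all large t.
3. **Normalization.** It is decidable whether a closed loop-free term of type nat has an outcome.

### 3.2 Bug classes and counterexamples

*Definition 1* (*Bug class*)
A bug class at type σ is a recursively enumerable set 𝓑 of closed terms of type σ such that M ∈ 𝓑 and M ≲ N imply N ∈ 𝓑.

*Definition 2* (*Counterexample*)
A *test* is a pair (T, o), where T is a closed term of type σ → nat. A term M *exhibits* it if T M ⇓ o. A *counterexample* for M ∈ 𝓑 is a finite set of tests, all exhibited by M, such that every closed term exhibiting all of them belongs to 𝓑. A *generator* maps each M ∈ 𝓑 to a counterexample.

The closure condition in Definition 1 is necessary for a generator to exist, because a more defined program exhibits the same tests.

For example, let mon : σ → σ implement a contract. The terms M for which some blame-free client K gives K (mon M) ⇓ blame⁺ form a bug class. Such a client, together with the monitor, gives a counterexample.

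A class has a computable generator exactly when it can be recognized by black-box testing, meaning that some enumerable family of finite test sets is exhibited by precisely its members. Given a generator, we obtain the family by running it on all members. Given the family, we search it for a set that M exhibits.

### 3.3 Finite approximations

Define loop-free projections by

$$\psi_s^{\mathsf{nat}}\,x=\mathsf{case}\ x\ \mathsf{of}\ v\Rightarrow v\quad(v\le s),\qquad \psi_s^{\sigma\to\sigma'}f=\lambda x.\,\psi_s^{\sigma'}(f\,(\psi_s^{\sigma}x)).$$

Induction on types gives ψₛ M ≲ M and ψₛ (ψₛ M) ≃ ψₛ M. An *s-basis* for σ is a finite list of closed loop-free terms of the form ψₛ A such that every closed term ψₛ A′ of type σ is equivalent to one of them.

The next three lemmas are proved in the appendix.

*Lemma 1* (*Bugs are finite*)
If 𝓑 is a bug class and M ∈ 𝓑, then ψₛ M⁽ˢ⁾ ∈ 𝓑 for some s.

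*Lemma 2* (*Bases*)
An s-basis for σ can be computed from s and σ with a halting oracle. If σ has order at most two, no oracle is needed.

*Lemma 3* (*Characteristic tests*)
Let F be closed and loop-free, with F ≃ ψₛ F. From F and s-bases for its argument types, one can compute:

1. a finite set of tests that a closed term N exhibits exactly when F ≲ N;
2. a loop-free term χ[F] such that χ[F] N returns exactly when F ⊑ N.

### 3.4 Generating counterexamples

The language SPCF (Cartwright, Curien, and Felleisen 1994) extends ours with an operator `catch`, which reports the argument that a function evaluates first.

*Theorem 1* (*Existence of counterexamples*)
Let 𝓑 be a bug class at type σ.

1. 𝓑 has a generator that is computable with a halting oracle.
2. If σ has order at most three, 𝓑 has a computable generator.
3. If tests may be written in SPCF, 𝓑 has a computable generator.

*Proof*
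Given M ∈ 𝓑, enumerate 𝓑 until a term F = ψₛ M⁽ˢ⁾ appears (Lemma 1). Output its characteristic tests (Lemma 3). The term M exhibits them because F ≲ M. Every term exhibiting them lies above F, and hence in 𝓑. Lemma 2 supplies the bases for parts 1 and 2.

For part 3 we use the results of Cartwright et al. that SPCF has an adequate, order-extensional model of decision trees, and that every finite tree is effectively definable. At each type, only finitely many trees mention no numeral above s. Thus s-bases for SPCF are computable at all types, and the outcomes of loop-free terms on them are decidable. The proof of Lemma 3 applies unchanged to these bases, and F ≲ M also holds in SPCF. □

## 4 A bug class with no computable generator

### 4.1 Locks

We use two-counter machines, started with both counters zero. From any program one can compute such a machine that halts exactly when the program does (Minsky 1967). Fix the second-order type

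$$\tau=\mathsf{nat}\to\mathsf{nat}^3\to\mathsf{nat}^3\to(\mathsf{nat}^3\to\mathsf{nat})\to\mathsf{nat}.$$

*Lemma 4* (*Locks*)
From a machine P one can compute a finite family (Aᵢ) of closed loop-free terms of type τ, a number s with Aᵢ ≃ ψₛ Aᵢ, bits ρᵢ taking both values, and a closed term Z : τ → nat, such that:

1. If P halts, then Z Aᵢ returns ρᵢ for every i.
2. If P does not halt, and X is a closed term such that X Aᵢ returns for every i, then X Ω returns.

*Proof*
We express the halting of P by inference rules and make each call to a lock check one inference.

**Rules.** A *fact* has the form R(x, y), where x and y are names and R is Zero, Succ, or a state of P. Let q₀ be the initial state. The first four rules are

$$\Rightarrow \mathsf{Zero}(x,x),\qquad \mathsf{Zero}(x,x)\Rightarrow \mathsf{Succ}(x,y),$$
$$\mathsf{Succ}(x,y)\Rightarrow \mathsf{Succ}(y,z),\qquad \mathsf{Zero}(x,x)\Rightarrow q_0(x,x).$$

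An instruction at q that increments the first counter and goes to q′ contributes

$$q(x,y),\ \mathsf{Succ}(x,x')\Rightarrow q'(x',y).$$

An instruction that goes to q′ if the first counter is zero, and otherwise decrements it and goes to q″, contributes

$$q(x,y),\ \mathsf{Zero}(x,x)\Rightarrow q'(x,y),\qquad q(x,y),\ \mathsf{Succ}(x',x)\Rightarrow q''(x',y).$$

The second counter is treated symmetrically. The *final* rule has the premise q(x, y), with q the halting state, and no conclusion.

A *derivation* is a list of facts, each obtained from earlier ones by a rule. A variable that occurs only in the conclusion receives a fresh name.

The final rule applies to some derivation exactly when P halts. If P halts, create a long enough Succ-chain and follow the run. Conversely, give each name created by the first rule the value 0, and each other name its predecessor's value plus one. Every derived state fact then describes a reachable configuration.

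**The locks.** Number the triples (R, b, b′), where b and b′ are bits, by the integers modulo L. Here L ≥ 3. If g assigns a bit to each name, let ⌈φ⌉_g be the number of the triple obtained from the fact φ.

There are two locks for each *mask* μ < L and each secret bit ρ. Both take arguments r, m₁, u₁, v₁, m₂, u₂, v₂, k. Both first evaluate r, which must be the number of a rule.

The *data lock* continues as follows, with arithmetic modulo L.

- For each premise j, evaluate uⱼ and vⱼ, and check that both are below L. Decode uⱼ − μ as a triple.
- Check that some assignment of bits to variables turns the premises into these triples.
- Unless the rule is final, consider each extension of this assignment to the variables of the conclusion. With c the number of the resulting conclusion, check that k Ω (c + μ) (c + μ) returns ρ.
- Return ρ.

The *guard lock* continues as follows.

- For each premise j, evaluate mⱼ, which must be 0 or 1. In the first case check uⱼ = μ, and in the second check vⱼ = μ.
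- Unless the rule is final, check that k 0 μ Ω and k 1 Ω μ both return ρ.
- Return ρ.

Each lock is a finite tree of `case` expressions that passes only numerals and Ω to k. Hence it is loop-free and is fixed by ψₛ for a computable s.

**Rows.** Let Φ₀ and Φ₁ be derivations of the same length n. We consider terms with a free variable a : τ and, for each p ≤ n, three free variables mₚ, uₚ, vₚ of type nat, which we call *token p*. A *row* is a closing substitution of one of two kinds:

| Row | Value of a | Value of token p |
|---|---|---|
| data row (μ, ρ, g) | data lock for μ, ρ | (Ω, ⌈φₚ⌉_g + μ, ⌈φₚ⌉_g + μ), where φₚ is fact p of Φ_ρ |
| guard row (μ, ρ, b), b ∈ {0,1}ⁿ | guard lock for μ, ρ | (0, μ, Ω) if bₚ = 0, and (1, Ω, μ) if bₚ = 1 |

For either value of ρ, each token variable is Ω in some row.

**Part 1.** Take a derivation followed by a use of the final rule. Suppose step l uses rule rₗ. Define

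$$E_l=a\ r_l\ (\text{tokens of the premises})\ (\lambda m_l\,u_l\,v_l.\,E_{l+1}),$$

with Ω for unused arguments. By downward induction on l, the term Eₗ returns ρ in every row for the first l − 1 facts, where we take Φ₀ = Φ₁. Indeed, the premise checks succeed, and each call of the continuation evaluates Eₗ₊₁ in a row for the first l facts. So λa.E₁ is a key.

The rule number and premise positions at step l are partial computable functions of l, found by searching for a successful derivation. They are therefore definable in PCF. We can thus write Z without knowing whether P halts, as a recursion on l that stores the tokens in three functions of type nat → nat and makes the calls above.

**Part 2.** Suppose P does not halt. We claim that, for every pair Φ₀, Φ₁, no term

$$a\ W\ M_1\,U_1\,V_1\ M_2\,U_2\,V_2\ K$$

returns in all rows. Otherwise, choose a pair and a term that do, with the fewest reduction steps in the guard row (0, 0, 0…0).

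Fix ρ and consider only its rows. Each lock with this bit is ⊑ the constant function with result ρ. We may therefore replace a by that constant in W, Uⱼ, and Vⱼ without changing any value they return. Then W cannot have a head, because every token variable is Ω in some row. So W reduces to a numeral, and all these rows use the same rule.

Consider premise j, and write U and V for Uⱼ and Vⱼ after the replacement. We know that

- (i) both U and V return in every data row;
- (ii) in every guard row, at least one of them returns the mask.

By (i), each of U and V either reduces to a numeral or has some uₚ or vₚ as its head. Since L ≥ 3, there is a mask different from any such numerals. Applying (ii) to this mask shows that, for every b ∈ {0,1}ⁿ, one of the head variables is defined. Each such variable is defined on one half of the cube. Hence both terms have heads, and these heads are uₚ and vₚ, in some order, for a single p.

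Let x be the head of U, and let S be the half of the cube on which x is defined. The term V does not return on S. By (ii), U returns μ in every guard row (μ, ρ, b) with b ∈ S.

Now fix c < L and consider U[c/x]. Some data row gives x the value c, so by (i) this term has no variable m_q as its head. It also returns c in every guard row (c, ρ, b) with b ∈ S. Every u_q or v_q other than x is Ω in one of those rows, so none of them is its head either. Therefore U[c/x] reduces to c. It follows that U returns ⌈φₚ⌉_g + μ in every data row.

The data lock thus receives the codes of fixed facts of Φ_ρ, and they pass its check for every g. These facts match the premises of the rule. Otherwise a relation symbol would differ, or one variable would face two distinct names, and an assignment g separating those names would fail the check. Since P does not halt, the rule is not final. Append its conclusion to Φ_ρ.

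Do this for both values of ρ. By the definition of the locks, K mₙ₊₁ uₙ₊₁ vₙ₊₁ returns ρ in every row of the extended pair. This open term cannot reduce to an outcome, because ρ varies. Its head cannot be a token variable, because each is Ω in some row. So its head is another call to a that returns in all rows. In the guard row (0, 0, 0…0), that call is a proper part of the original evaluation. This contradicts minimality and proves the claim.

Finally, the term X a returns in all rows of the empty derivations. By the claim it has no head, so it reduces to a numeral. Hence X Ω returns. □

### 4.2 The bug class

Enumerate the machines as P₀, P₁, …. For each n we use two families of locks, and we suppress their dependence on n:

- Aᵢ (i ∈ I), with bits ρᵢ and key Z, belong to Pₙ.
- Bⱼ (j ∈ J), with key Z′, belong to a machine Qₙ defined below.

We take I and J to be sets of numerals. By Lemmas 2 and 3, the terms χ[Aᵢ] and χ[Bⱼ] are computable. Put

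$$\eta=\tau\to(\mathsf{nat}\to\mathsf{nat})\to\mathsf{nat},\qquad \sigma_4=\mathsf{nat}\to\eta\to\tau\to\mathsf{nat}.$$

The type σ₄ has order four. For j ∈ J, define a function that asks for a hint and verifies it:

$$H_j=\lambda x\,\kappa.\ \mathsf{case}\ \kappa\,j\ \mathsf{of}\ i\Rightarrow(\chi[A_i]\,x;\ \rho_i)\qquad(i\in I).$$

If Pₙ halts, unwinding gives a least t for which Z⁽ᵗ⁾ is a key, and we can find it by search. In that case define the loop-free term

$$H_*=\lambda x\,\kappa.\ Z^{(t)}x.$$

Then **Hⱼ ⊑ H\*** for every j. Indeed, if Hⱼ X κ returns, its value is ρᵢ for some i with Aᵢ ⊑ X, and so Z⁽ᵗ⁾ X returns ρᵢ too.

A closed term M : σ₄ is *n-fit* if M 0 Ω Ω returns n and M 1 Hⱼ Bⱼ returns for every j ∈ J. Define

$$\mathcal B=\{M:\text{for some }n,\ M\text{ is }n\text{-fit, and if }P_n\text{ halts then }M\,1\,H_*\,\Omega\text{ returns}\}.$$

For an n-fit term M, let t(M) be the maximum of its size and the lengths of the evaluations that show it is n-fit. Call M *early* if Pₙ runs for more than t(M) steps.

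The machine Qₙ carries out this procedure:

1. Simulate Pₙ until it halts.
2. Compute H\* and the finite set of early n-fit terms.
3. Evaluate M 1 H\* Ω for each of these terms M, and halt if all of them return.

The procedure refers to the locks of Qₙ itself. Those locks are computable from the description of Qₙ. Kleene's recursion theorem with parameters therefore gives a computable sequence of machines Qₙ, each halting exactly when its procedure does.

*Lemma 5* (*Early verdicts are correct*)
If Pₙ halts, then Qₙ halts. Every early n-fit term belongs to 𝓑.

*Proof*
Suppose Pₙ halts and Qₙ does not. Let M be early. Since Hⱼ ⊑ H\*, the term M 1 H\* Bⱼ returns for every j. By Lemma 4(2) for Qₙ, so does M 1 H\* Ω. Thus step 3 succeeds and Qₙ halts, a contradiction.

If Pₙ halts, the success of step 3 now shows that every early term is in 𝓑. If Pₙ does not halt, every n-fit term is in 𝓑. □

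*Lemma 6* (*Detection*)
𝓑 is a bug class. Membership is decidable for loop-free terms.

*Proof*
The conditions on M say that certain applications return, so they are preserved upward under ≲.

To recognize M, evaluate M 0 Ω Ω to find n, check that M is n-fit, and compute t(M). If Pₙ runs for more than t(M) steps, accept, which is correct by Lemma 5. Otherwise compute H\* and accept if M 1 H\* Ω returns.

If M is loop-free, so is every term evaluated here, and each check is decidable. □

### 4.3 Two programs that tests confuse

For i ∈ I, let

$$\kappa_i=\lambda z.\ \mathsf{case}\ z\ \mathsf{of}\ j\Rightarrow(\chi[B_j]\,y;\ i)\qquad(j\in J).$$

Let *checks* be the term that checks h Aᵢ κᵢ = ρᵢ for each i in turn. Define

$$\begin{aligned}
D_n&=\lambda c\,h\,y.\ \mathsf{case}\ c\ \mathsf{of}\ 0\Rightarrow n\ \mid\ 1\Rightarrow(\mathit{checks};\ 0),\\
D'_n&=\lambda c\,h\,y.\ \mathsf{case}\ c\ \mathsf{of}\ 0\Rightarrow n\ \mid\ 1\Rightarrow(\mathit{checks};\ Z'y;\ 0).
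\end{aligned}$$

Both terms are computable from n, and Dₙ is loop-free.

*Lemma 7* (*Membership*)
Dₙ ∈ 𝓑 for every n. If Pₙ halts, then D′ₙ ∉ 𝓑.

*Proof*
With y = Bⱼ, the hint κᵢ j returns i, so Hⱼ Aᵢ κᵢ returns ρᵢ. Thus Dₙ is n-fit. If Pₙ halts, H\* passes the checks without using y, so Dₙ 1 H\* Ω returns.

If Pₙ halts, then Qₙ halts by Lemma 5. So Z′ returns different values on two of the Bⱼ. Since Ω lies below both, Z′ Ω cannot return. Hence D′ₙ 1 H\* Ω does not return. Also D′ₙ 0 Ω Ω returns n, so D′ₙ is fit for no other index. □

Suppose T Dₙ ⇓ o. In this run, treat the argument Dₙ as a constant that unfolds when applied to three arguments. A *call* is a term Dₙ C H Y evaluated during the run. The call is *unaided* if C returns 1, the call returns, and no term χ[Bⱼ] Y is evaluated during it. The run is finite, so we can decide whether it contains an unaided call.

*Lemma 8* (*Separation needs a key*)
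Suppose T Dₙ ⇓ o.

1. If the run contains an unaided call, then Pₙ halts.
2. If it contains none and Pₙ halts, then T D′ₙ ⇓ o.

*Proof*
For part 1, take an unaided call Dₙ C H Y. Within it, each H Aᵢ κᵢ returns ρᵢ, where Y is substituted for y. Any application of κᵢ evaluated here would return, and would therefore evaluate some χ[Bⱼ] Y. So κᵢ is never applied and can be replaced by Ω.

Thus X = λx. H x Ω returns ρᵢ on each Aᵢ. If Pₙ did not halt, X Ω would return by Lemma 4(2). Then X would return that same value on every Aᵢ, although the bits ρᵢ differ.

For part 2, write E⁺ for E with the constant Dₙ replaced by D′ₙ. We show that E⁺ has the same outcome as E, for every E evaluated during the run. The proof is by induction on the length of the evaluation of E.

If E is an outcome, there is nothing to prove. If its first step does not unfold Dₙ, then E⁺ takes the corresponding step and the induction hypothesis applies.

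Otherwise E = 𝓔[Dₙ C H Y]. Let o′ be the outcome of this call. By induction, C⁺ has the outcome of C, and the body of Dₙ at the arguments C⁺, H⁺, Y⁺ has outcome o′. We claim that D′ₙ C⁺ H⁺ Y⁺ also has outcome o′.

- If o′ is blame or C returns 0, the extra code in D′ₙ is not reached.
- Otherwise C returns 1 and the call returns 0. The call is not unaided, so some χ[Bⱼ] Y is evaluated during it and returns. By induction χ[Bⱼ] Y⁺ returns, so Bⱼ ⊑ Y⁺. Since Qₙ halts, Z′ Bⱼ returns, and therefore Z′ Y⁺ returns. The new call returns 0.

If o′ is blame, it is the outcome of both E and E⁺. If it is a numeral, apply the induction hypothesis to 𝓔[o′]. □

### 4.4 Hardness of counterexample generation

One more lemma, proved in the appendix, moves the construction to other types.

*Lemma 9* (*Retracts*)
If σ has lower order than σ′, there are closed loop-free terms in : σ → σ′ and out : σ′ → σ with out (in M) ≃ M for all closed M.

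The *cost* of a test (T, o) on M is the size of T plus the length of the evaluation of T M.

*Theorem 2* (*Detection without computable counterexamples*)
Let σ be σ₄ or any type of order at least five. There is a bug class at σ, decidable on loop-free terms, with a computable sequence of loop-free members Mₙ that has the following properties.

1. One algorithm decides whether Pₙ halts, given n and any counterexample for Mₙ. Hence every generator for the class computes the halting problem.
2. There is a computable bound b(n) ≥ size(Mₙ) such that this algorithm remains correct if the tests need only imply membership among terms of size at most b(n).
3. There is no computable function f such that each Mₙ has a counterexample whose tests all cost at most f(n).

*Proof*
First let σ = σ₄, and take 𝓑 and Mₙ = Dₙ. Lemmas 6 and 7 give the opening assertions.

The algorithm runs the given tests on Dₙ and answers that Pₙ halts exactly when some run contains an unaided call. A positive answer is correct by Lemma 8(1). Suppose Pₙ halts and no run contains such a call. By Lemma 8(2), D′ₙ exhibits all the tests. But D′ₙ ∉ 𝓑, so the tests are not a counterexample. This proves part 1.

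The argument considers no competitor other than D′ₙ. For part 2, let b(n) be the larger of the sizes of Dₙ and D′ₙ.

For part 3, suppose f exists. By the same argument, Pₙ halts exactly when some test of cost at most f(n) makes an unaided call to Dₙ. That condition is decidable, a contradiction.

If σ has order at least five, apply Lemma 9 to σ₄ and σ. Take the class {M : out M ∈ 𝓑} and the members Mₙ = in Dₙ. This is a bug class, and it is decidable on loop-free terms. A test (T, o) for Mₙ gives the test (λx. T (in x), o) for Dₙ. The three arguments then go through with in D′ₙ as the competitor. □

Together with Theorem 1(1), this shows that an oracle computes generators for all bug classes exactly when it computes the halting problem.

### 4.5 Limitations

The bug class of Theorem 2 is built by self-reference. It rules out a general method for turning reports into tests, but we do not claim that it arises in practice. In particular, violation of a fixed contract always has a computable generator.

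We have not classified the other types of order four. Our order bounds are for a typed, call-by-name language, and we make no corresponding claim for the untyped, call-by-value calculus of Nguyễn et al. Finally, tests observe outcomes only, so running time is not part of a program's behavior.

## 5 Related work

We compare our results with work on counterexamples, on the power of access to source code, and on undecidability in PCF.

**Higher-order counterexamples:** Nguyễn et al. (2015) construct pure counterexamples by refining unknown functions during symbolic execution. You, Findler, and Dimoulas (2021) give a sound and complete concolic tester for higher-order inputs. QuickCheck (Claessen and Hughes 2000) searches at random. In each case the bug is defined from the outset by a failing run. We start from an arbitrary behavioral analyzer and ask whether suitable runs can be recovered.

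**Source code and black boxes:** Theorem 1 follows the argument of Myhill and Shepherdson (1955) and Rice (1956). Escardó and Ho (2009) develop an operational Rice–Shapiro theory for sequential languages, in which properties are already given by programs that observe their argument.

Two kinds of separation between source access and observation are well known. Friedberg (1958) gives a semidecidable property of total computable functions that finite observations do not determine. In error-free PCF, properties such as strictness are extensional and semidecidable but not monotone, a phenomenon developed by Longley (2002). In both cases the required tests do not exist. In Theorem 2 they exist for every member, and only their computation is impossible.

Hoyrup and Rojas (2017) show that a bound on Kolmogorov complexity closes the gap for semidecidable properties in effective topological spaces. Their programs enumerate the basic observations true of an object. Theorem 2(2) shows that the corresponding statement fails for PCF source text.

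**Undecidability in PCF:** Sieber (1992) characterizes sequential definability at order two, and the effective part of Lemma 2 is a form of the resulting decidability. Loader (2001) proves observational equivalence undecidable for finitary PCF. Ong and Tzevelekos (2009) obtain undecidability of contextual reachability.

These results obstruct the particular generator used in Theorem 1, but they do not exclude other generators. Nor do they supply a suitable bug class, since the terms above a given finite term are not uniformly enumerable. Lemmas 5 and 8 address these two points.

Our locks have one fixed type and use unboundedly many numerals, whereas Loader uses Booleans and growing types. Tracking many evaluations of one term, and multiplying them at binders, follows ideas of Loader and Urzyczyn (2009), also used by Dudenhefner (2026). Rules that introduce fresh names come from the study of data dependencies (Beeri and Vardi 1981). Lemma 9 is standard, and Longley (2018) studies such encodings in detail.

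## 6 Conclusions and perspective

In call-by-name PCF with blame, every bug class of order at most three can be recognized by pure black-box testing. From order four onward, an analyzer can recognize a behavioral bug exactly even though no algorithm can produce pure tests that establish it. The tests exist, but their cost has no computable bound.

Defining bugs by executable contracts is therefore a real restriction, and it is one that guarantees reproducible reports. A tool that aims to cover all bug classes needs another form of evidence. Tests that can observe evaluation order through a control operator are sufficient.

## A Proofs

Lemmas 1–3 support Theorem 1 and the construction of §4.2. Lemma 9 is used only to change types in Theorem 2.

*Proof of Lemma 1*
From k we can compute a term wₖ : nat → nat that returns on a numeral l exactly when Pₖ runs for at least l steps, and diverges otherwise. Define projections ψᵏ as in §3.3, but using λx.(x; wₖ x; x) at nat. Also define

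$$\mathsf{fix}^k=\lambda f.\ \mathsf{fix}\,\bigl(\lambda g\,l\,\vec x.\ w_k\,l;\ f\,(g\,(l+1))\,\vec x\bigr)\ 1.$$

Let Nₖ be ψᵏ applied to the term obtained from M by replacing each `fix` with fixᵏ.

If Pₖ does not halt, ψᵏ is equivalent to the identity. Moreover fixᵏ ≃ `fix`, because they have the same finite unfoldings. Thus Nₖ ≃ M. If Pₖ halts after exactly s steps, then ψᵏ ≃ ψₛ and fixᵏ ≃ λf.fˢ Ω. Thus Nₖ ≃ ψₛ M⁽ˢ⁾.

The set {k : Nₖ ∈ 𝓑} is recursively enumerable and contains every nonhalting index. The nonhalting indices are not enumerable, so it also contains a halting one. □

*Proof of Lemma 2*
We use induction on σ = σ₁ → ⋯ → σᵣ → nat. Let X be the finite set of tuples drawn from s-bases for the σᵢ. Let O consist of divergence, the two blames, and the numerals up to s.

The *table* of a closed term A maps each x⃗ ∈ X to the result in O of (ψₛ A) x⃗. By idempotence of the projections, this table determines ψₛ A up to ≃. There are finitely many possible tables, so it suffices to find a loop-free term for each table that occurs.

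By unwinding, A and A⁽ᵗ⁾ have the same table for large t. Tables of loop-free terms are computable. A halting oracle therefore decides which tables occur, and search finds the terms.

Now suppose σ has order at most two. Take variables fᵢ : σᵢ and define *simple terms* by

$$G::=c\ \mid\ \mathsf{case}\ f_i\,G_1\cdots G_m\ \mathsf{of}\ v\Rightarrow G'_v\quad(v\le s),$$

where c is Ω or an outcome in O. The table of λf⃗.G is computable from the tables of the immediate simple subterms of G. A finite closure computation therefore produces all tables of simple terms, with a term for each.

It remains to show that these are all the tables. For a term E of type nat with free variables f⃗, put G₀(E) = Ω and define Gₜ₊₁(E) by cases.

- If E reduces to an outcome c ∈ O, take c.
- If E stops at 𝓔[fᵢ E₁ ⋯ Eₘ], take `case` fᵢ Gₜ(E₁) ⋯ Gₜ(Eₘ) `of` v ⇒ Gₜ(𝓔[v]), for v ≤ s.
- Otherwise take Ω.

Substitute a tuple x⃗ ∈ X for f⃗. Each xᵢ applies ψₛ to its arguments and to its result. Induction on t therefore gives Gₜ(E) ≲ ψₛ E.

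Conversely, suppose E has an outcome in O. We show by induction on the length of its evaluation that Gₜ(E) has the same outcome for all large t. Only the second case needs an argument. If xᵢ evaluates Eⱼ, that evaluation is shorter, so Gₜ(Eⱼ) ≃ ψₛ Eⱼ for large t. Arguments that xᵢ does not evaluate are irrelevant. The new call thus has the outcome of the original one. If that outcome is blame we are done, and if it is a numeral v we apply the induction hypothesis to 𝓔[v].

Since X is finite, λf⃗.Gₜ(A f⃗) has the table of A for large t. □

*Proof of Lemma 3*
For every tuple x⃗ from the bases with F x⃗ ⇓ o, include the test (λz. z x⃗, o). This set is computable because all the terms are loop-free. If F ≲ N, then N exhibits every test.

Conversely, suppose N exhibits them and F A⃗ ⇓ o. Choose a tuple x⃗ from the bases with x⃗ ≃ ψₛ A⃗ componentwise. Since F ≃ ψₛ F, we have F x⃗ ⇓ o, and so N x⃗ ⇓ o. As x⃗ ≲ A⃗, the context lemma gives N A⃗ ⇓ o. Hence F ≲ N.

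The same argument, restricted to tests whose outcome is a numeral, characterizes F ⊑ N. Let χ[F] check those tests in sequence and then return 0. □

*Proof of Lemma 9*
Define the pure types by π₀ = nat and πₖ₊₁ = πₖ → nat.

First, any finite list of types of order at most k can be packed into πₖ₊₁. That is, there are loop-free terms pack and getₗ with getₗ (pack x⃗) ≃ xₗ. For k = 0, let pack x⃗ = λz. `case` z `of` l ⇒ xₗ, and let getₗ f = f l.

For k > 0, apply the induction hypothesis to the list consisting of nat and all argument types of the given types. This gives pack′, a selector get′₀ for the nat component, and selectors get′ₗ,ⱼ for argument j of type l. Define

$$\mathsf{pack}\,\vec f=\lambda z.\ \mathsf{case}\ \mathsf{get}'_0\,z\ \mathsf{of}\ l\Rightarrow f_l\,(\mathsf{get}'_{l,1}z)\cdots(\mathsf{get}'_{l,m_l}z),$$
$$\mathsf{get}_l\,F=\lambda\vec y.\ F\,(\mathsf{pack}'\ l\ \Omega\cdots\vec y\cdots\Omega),$$

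where y⃗ occupies the positions belonging to type l. The required equivalence follows from the one for pack′.

Second, πₖ is a retract of every type σ′ of order at least k. For k = 0, take in x = λy⃗.x and out f = f Ω ⋯ Ω. For k > 0, some argument type of σ′, say the j-th, has order at least k − 1. By induction it has πₖ₋₁ as a retract through terms in′ and out′. Take

$$\mathsf{in}\,F=\lambda\vec y.\,F\,(\mathsf{out}'\,y_j),\qquad \mathsf{out}\,G=\lambda z.\,G\ \Omega\cdots(\mathsf{in}'\,z)\cdots\Omega.$$

Composing the two constructions proves the lemma. □
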